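# Optimal Queue Length Tails in Infinite Fading SINR Lattices under an Average Power Constraint: Gaussian and Doubly Exponential Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an isolated fading link, channel and buffer aware power control can make the queue length violation probability vanish, or decay extremely fast, at finite average power. We determine how much of this survives interference. The links occupy an infinite lattice with summable power-law path loss, constant arrivals and $K$ subchannels, and they treat interference as noise. The block fading is independent and belongs to a class containing all Nakagami-$m$ laws. At every arrival rate $A$ below the throughput limit, the best violation probability $\varepsilon$ at a large threshold $q$ under an average power constraint satisfies
$$\ln(1/\varepsilon)=\Theta\big(q^2\min\{K,e^{\Theta(q)}\}\big),$$
uniformly in $K$. The optimal tail is thus Gaussian for fixed $K$, doubly exponential for arbitrarily divisible bandwidth, and never zero. The converse allows knowledge of all future gains, while one causal centralized policy attains the law at all large thresholds. For finite $K$ and diversity order $m$, with the direct gains multiplied by $\rho$, the optimal causal exponent is asymptotic to $\frac{mK}{2}(q/A)^2\ln\rho$ as $q\to\infty$ and then $\rho\to\infty$.

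## I. Introduction

Ultra reliable low-latency services specify how rarely a queue may exceed a threshold. The rate at which this probability can fall with the threshold determines the latency needed for a given reliability.

The classical answer is exponential decay. It underlies effective capacity [2] and the large deviation analysis of wireless scheduling [3], [4]. Li, Chen, and Letaief [1] showed that exponential decay is not a fundamental limit when only the average power is constrained. For a single link they identified three scenarios: zero violation probability with enough diversity, a linear exponent with limited receiver sensitivity, and exponents growing like any iterated exponential in Rayleigh fading. They proposed more complex channel models as a direction for further work. Methods for evaluating a given buffer aware policy on one link followed in [5].

The fast decay in [1] comes from very large powers used on very rare occasions, a mechanism also known in feedback coding [6]. In a network, such a transmission disturbs a large region, and that region contains other links in deep fades. It is therefore unclear whether all links can beat exponential decay at once.

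The work on large networks known to us does not settle this. Interference queueing networks on $\mathbb Z^d$, with fixed powers and Poisson arrivals, have exponential tails [7], [8]. Exponential delay bounds for spatially regulated networks appear in [9]. Power control is used to reduce the mean local delay in [10], [11]. The closest work on infeasibility is [12], which studies a static SINR target on a randomly thinned lattice, without queues or scheduling.

In this paper, we optimize the tail over all policies for the lattice model of Section II, in which arrivals are constant and interference is treated as noise.

- Theorem 1 shows that no policy with bounded average power has a tail lighter than Gaussian when the number of subchannels is fixed. Even with divisible bandwidth, the tail is no lighter than doubly exponential. Thus both the zero-violation and the arbitrary-decay scenarios of [1] disappear, for every finite diversity order.
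- Theorem 2 attains both laws at every arrival rate below the throughput limit of the given power budget.
- Theorem 3 finds the leading constant of the Gaussian exponent for causal policies when the direct links are strong.

Throughout, $|x|$ is the maximum norm on $\mathbb R^d$ and $x^+=\max\{x,0\}$. The positive constants $c,C$ may change from line to line. Except in Section III-C, they depend only on the channel model, the arrival rate and the power budget.

## II. System Model

There is one transmitter–receiver pair, called a link, at each site $i\in\mathbb Z^d$, where $d\ge1$.

### A. Physical Layer

Time is slotted, and the band is normalized to $[0,1)$. In slot $t$, link $i$ uses power density $P_i[t](u)\in[0,\infty)$ at frequency $u$. With $K<\infty$ subchannels, this density is constant on each of $K$ equal intervals. The case $K=\infty$ allows any measurable density, and so also covers arbitrary time sharing within a slot.

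With unit noise, the signal-to-interference-plus-noise ratio (SINR) and the service in nats are

$$\mathrm{SINR}_i[t](u)=\frac{g_{ii}[t]P_i[t](u)}{1+\sum_{j\ne i}\ell(i-j)g_{ij}[t]P_j[t](u)},\tag{1}$$

$$s_i[t]=\int_0^1\ln\big(1+\mathrm{SINR}_i[t](u)\big)\,du.\tag{2}$$

The following assumptions hold throughout.

- **(A1)** $c|x|^{-\alpha}\le\ell(x)\le C|x|^{-\alpha}$ for $x\neq0$, where $\alpha>d$.
- **(A2)** The gains $g_{ij}[t]$ are independent over $(i,j,t)$. The direct gains have a common law, and so do the cross gains. Both laws have all positive moments finite, and $\mathbb E g^{-\mu}<\infty$ for some $\mu\in(0,1]$.
- **(A3)** $F(x)=\Pr\{g_{ii}[t]\le x\}$ is positive for every $x>0$.

Rayleigh, Rician, Nakagami-$m$ and log-normal fading all qualify. The cross gains may also be constant.

### B. Network Layer

Each link receives $A>0$ nats per slot, and its queue evolves as

$$q_i[t+1]=(q_i[t]+A-s_i[t])^+,\qquad q_i[0]=0.\tag{3}$$

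A *policy* chooses the powers as measurable functions of all gains and an independent random seed. It is *causal* if slot $t$ uses only the gains up to and including slot $t$. Its average power and violation probability are

$$P_{\rm avg}=\sup_i\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\int_0^1P_i[t](u)\,du,$$

$$\varepsilon(q)=\sup_i\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr\{q_i[t]>q\}.\tag{4}$$

We fix a budget $P\in(0,\infty)$ and require $P_{\rm avg}\le P$.

To define the throughput limit, take a cube of $L^d$ links and silence all other links. Consider one-slot, frequency-flat power allocations that depend on the gains in the cube and on independent randomization. Let $A_L(P)$ be the supremum of the mean service per link when the mean power per link is at most $P$. Put

$$A^*(P)=\inf_{L\ge1}A_L(P).\tag{5}$$

Constant powers show that $A^*(P)>0$. Scaling all powers shows that $A_L(\lambda P)\ge\lambda A_L(P)$ for $0<\lambda\le1$, and the same holds for $A^*$.

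Above this limit the tail does not decay. Indeed, suppose $A>A_L(P)$. Sampling any policy at a uniform slot $t<T$ and a uniform frequency gives a one-slot allocation on the cube. Hence the mean backlog per link of the cube at time $T$ is at least $T(A-A_L(P)-o(1))$. Since $q_i[T]\le AT$, we get $\varepsilon(q)\ge1-A_L(P)/A$ for every $q$.

## III. Tail Distribution Analysis of the Network Queues

We first bound the tail of every policy from below. We then construct a matching policy, and finally compute the Gaussian exponent for strong direct links.

### A. Lower Bounds for All Policies

Let $\beta=\alpha+(d+1)/\mu$. By (A2), a cross gain is below $c|i-j|^{-(d+1)/\mu}$ with probability at most $Cc^\mu|i-j|^{-d-1}$. By a union bound, there is $c_0>0$ such that, for each $i$ and $t$, the event

$$\ell(i-j)g_{ij}[t]\ge c_0|i-j|^{-\beta}\quad\text{for all }j\ne i\tag{6}$$

has probability at least $1/2$. Given $h>0$, call link $i$ *weak* in slot $t$ if (6) holds and $g_{ii}[t]\le h$. These events are independent over $(i,t)$, and their common probability lies in $[F(h)/2,F(h)]$.

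**Definition 1.** Given $\delta\in(0,1]$, put

$$b=\frac{\delta}{16\beta},\qquad\Delta_k=2^{k+\lfloor b2^k\rfloor}.\tag{7}$$

A *$0$-tree* is a single site. A *$k$-tree* is a set of diameter less than $\Delta_k$ that is the union of two disjoint $(k-1)$-trees.

A $k$-tree has $2^k$ sites. Every box whose side lengths are powers of two is a tree, but trees can also be very sparse. The next lemma shows that, on a given frequency, at most one weak link of a tree escapes a small total rate bound.

**Lemma 1.** For each $\delta\in(0,1]$, the following holds for all $h$ below a threshold that depends only on $\delta,\beta,c_0$. Let $S$ be a tree, and let $S'\subseteq S$ consist of links that are weak in a given slot. For any powers at any frequency, the sum of $\ln(1+\mathrm{SINR}_i)$ over $S'$, with its largest term omitted, is at most $\delta|S|$.

*Proof:* For distinct weak links $i,j$, the powers cancel in the product of the two SINRs, so

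$$\mathrm{SINR}_i\,\mathrm{SINR}_j\le(h/c_0)^2|i-j|^{2\beta}.\tag{8}$$

Call $i\in S'$ *loud* if $\mathrm{SINR}_i>\delta/2$. The other links contribute at most $\delta|S|/2$. This proves the lemma if there is at most one loud link.

Otherwise, fix a recursive decomposition of $S$. For each loud $i$, let $S_i$ be the largest subtree that contains $i$ and no other loud link. The sets $S_i$ are disjoint. If $S_i$ is a $k$-tree, its parent contains another loud link, at distance less than $\Delta_{k+1}$ from $i$. Using (8) and $1+\mathrm{SINR}_i\le3\,\mathrm{SINR}_i/\delta$, we obtain

$$\ln(1+\mathrm{SINR}_i)\le\ln\frac{6h^2}{c_0^2\delta^2}+2\beta(k+1)+\frac\delta4\,2^k.$$

For small $h$, the first two terms sum to at most $\delta2^k/4$ for all $k\ge0$. Each loud link then contributes at most $\delta|S_i|/2$, and together they contribute at most $\delta|S|/2$. ∎

**Theorem 1.** For every $A>0$ and $P<\infty$, there are $C,q_0$, independent of $K$, such that every policy with $P_{\rm avg}\le P$, causal or not, satisfies

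$$\varepsilon(q)\ge\exp\big(-Cq^2\min\{K,e^{Cq}\}\big),\qquad q\ge q_0.\tag{9}$$

*Proof:* Take $\delta=\min\{1,A/4\}$, and take $h\le1$ as in Lemma 1 with $F(h)<1$. Consider a window of $D=\lfloor2q/A\rfloor+1$ slots. A link whose total service in the window is at most $AD/2$ ends it with a queue above $q$.

Call a link *faded* if it is weak throughout the window. Links are faded independently, with a probability $p_0$ satisfying

$$e^{-\theta D}\le p_0\le F(h)^D,\qquad\theta=\ln(2/F(h)).$$

*Finite $K$.* Fix a tree $S$ with $2KD\le|S|<4KD$, and suppose that all its links are faded. Lemma 1 omits one link per subchannel and slot, so at least $|S|/2$ links are never omitted. Together they receive at most $AD|S|/4$, so one of them receives at most $AD/2$. This holds for every window, and therefore

$$\varepsilon(q)\ge\frac{e^{-4\theta KD^2}}{4KD}.\tag{10}$$

*Arbitrary $K$.* We show that faded trees become typical at a sufficiently large scale. Tile $\mathbb Z^d$ by nested cubes of side $\Delta_k$, called $k$-cells. A $k$-cell consists of an even number $M_k\ge2^{b2^{k-1}}$ of $(k-1)$-cells.

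Let $p_k$ be the probability that a $k$-cell contains a $k$-tree of faded links. Split its subcells into two equal families. It suffices that each family has a subcell containing a faded $(k-1)$-tree. Hence

$$p_k\ge\big(1-e^{-M_kp_{k-1}/2}\big)^2\ge\min\Big\{\frac14,\frac{(M_kp_{k-1})^2}{16}\Big\}.\tag{11}$$

Put $x_k=2^{-k}\ln(16/p_k)>0$. Whenever $p_k<1/4$, (11) gives $x_k\le x_{k-1}-b\ln2$. Since $x_0\le\theta D+3$, there is

$$k\le1+\frac{\theta D+3}{b\ln2}\quad\text{with}\quad p_k\ge\frac14.\tag{12}$$

This $k$ tends to infinity with $q$, because $1/4\le p_k\le\Delta_k^dF(h)^D$.

Fix a $k$-cell, and let $W$ be its total power averaged over the window. Suppose that it contains a faded $k$-tree and that $W\le8P\Delta_k^d$. Since $h\le1$, Jensen's inequality bounds the total service from the terms omitted in Lemma 1 by

$$D\ln(1+W)\le D\big(\ln(1+8P)+dk+db2^k\big)\le AD2^k/4.$$

The last step holds for large $q$, because $db\le A/64$. The tree thus receives at most $AD2^k/2$ in total, and one of its queues exceeds $q$.

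By Markov's inequality, the average of $\Pr\{W>8P\Delta_k^d\}$ over window positions has limit superior at most $1/8$. It follows that $\Delta_k^d\,\varepsilon(q)\ge1/4-1/8$. By (7) and (12), $\varepsilon(q)\ge\exp(-e^{Cq})$. Together with (10), this proves (9). ∎

### B. A Policy with Gaussian and Doubly Exponential Tails

The policy combines a bounded-power base policy with rescue transmissions in a small fraction of the slots. We first control the interference that these transmissions cause, by an area argument of the kind used in [13], [14].

Let $\eta=\min\{1,P/2\}$. A link transmits *with radius* $R\ge1$ on a sub-band if its power density there is $\eta R^d$. A family of transmissions is *separated* if $|i-j|\ge\max\{R_i,R_j\}$ whenever distinct links $i,j$ use a common frequency.

**Lemma 2.** There are i.i.d. variables $G_i[t]$, each a function of the gains at receiver $i$ in slot $t$, such that every transmission in every separated family has

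$$\mathrm{SINR}_i\ge G_i[t]R_i^d.\tag{13}$$

For $s>0$, the moment $\mathbb EG_i[t]^{-s}$ is finite whenever $\mathbb Eg_{ii}[t]^{-s}$ is finite.

*Proof:* Fix $\alpha'\in(d,\alpha)$ and put $Z_i=\sup_{j\ne i}\ell(i-j)g_{ij}|i-j|^{\alpha'}$. For large $k$, bounding the supremum in $Z_i^k$ by a sum gives $\mathbb EZ_i^k<\infty$. So $Z_i$ has all moments.

At a given frequency, place an open cube of side $R_j$ around each active link $j$. These cubes are disjoint. If $i\ne j$ are active, every point $x$ in the cube of $j$ satisfies $1/2\le|x-i|\le\frac32|i-j|$. Thus

$$\sum_{j\ne i\text{ active}}R_j^d|i-j|^{-\alpha'}\le(3/2)^{\alpha'}\int_{|x|\ge1/2}|x|^{-\alpha'}dx=:C_0.$$

Take $G_i=\eta g_{ii}/(1+C_0Z_i)$. The moment claim follows because $g_{ii}$ and $Z_i$ are independent. ∎

**Rescue procedure.** The parameters are positive integers $L_1,a,H,r$. Put

$$z=2^{ad},\quad N_k=\min\{2^k,K\},\quad R_k=2^{aN_k},\quad V_k=R_k^d=z^{N_k},\quad\Sigma_k=\sum_{j=0}^{k-1}N_j.$$

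Some links are *marked*, and initially exactly these links are *pending*. Round $k=0,\dots,r-1$ proceeds as follows.

1. Tile $\mathbb Z^d$ by aligned cubes of side $R_k$. A *group* consists of the links of one cube that lie in one coordinatewise residue class modulo $L_1$.
2. Color each group by its residue class and by the coordinatewise parity of the index of its cube. Give each of the $(2L_1)^d$ colors its own $H$ slots.
3. In these slots, each group of that color selects its first $N_k$ pending links in lexicographic order, or all of them if there are fewer. They are assigned radius $R_k$ and disjoint sub-bands of width at least $1/(2N_k)$. This is possible because $N_k\le K$.
4. A selected link is *cleared*, and stops pending, if $G_i[t]\ge V_k^{-1/2}$ in at least half of its $H$ slots.

The procedure takes $(2L_1)^dHr$ slots, and its transmissions are separated. It depends only on the marks and the variables $G_i[t]$, so it can be computed whether or not its transmissions take place. If those of a cleared link do take place within a separated family, then by (13) the link receives at least

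$$\frac H2\cdot\frac1{2N_k}\cdot\frac12\ln V_k=\frac H8\ln z.\tag{14}$$

The analysis uses exponential moments for a recursion of the form $X\mapsto(\sum X-N)^+$, an idea from the hierarchical models of [15], [16].

**Lemma 3.** Suppose that each link is marked with probability at most $z^{-16}$, that marks within a residue class are independent, and that the marks are independent of the gains in the slots used. There is $z_0$, independent of $K,L_1,H,r$, such that for $z\ge z_0$ and $H\ge72/\mu$,

$$\Pr\{i\text{ is pending after }k\text{ rounds}\}\le z^{-6(1+\Sigma_k)}\le V_k^{-6},\qquad0\le k\le r.\tag{15}$$

In particular, the mean power of a link in any slot of the procedure is at most $z^{-5}$.

*Proof:* By Lemma 2, we can choose $z_0\ge4$ so that $\Pr\{G_i<V^{-1/2}\}\le V^{-\mu/4}/4$ for all $V\ge z_0$. A link selected in round $k$ then fails to be cleared with conditional probability at most $2^H(V_k^{-\mu/4}/4)^{H/2}\le V_k^{-9}$. So a group has some failure with conditional probability at most $V_k^{-8}$.

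Let $X$ and $Y$ be the numbers of pending links in a round-$k$ group before and after that round. Always $Y\le X$, and $Y=(X-N_k)^+$ if there is no failure. Also,

$$z^{8(X-N_k)^+}-1\le V_k^{-8}(z^{8X}-1).$$

Let $y_k$ be the supremum of $\mathbb Ez^{8X}-1$ over the round-$k$ groups, defined in the same way for $k=r$. We obtain $\mathbb Ez^{8Y}-1\le2V_k^{-8}y_k$.

A round-$(k+1)$ group is a union of at most $V_{k+1}/V_k\le V_k$ round-$k$ groups. Their counts $Y$ are independent, since each depends only on the marks and the variables $G_i[t]$ of its own members. If $y_k\le1$, it follows that

$$y_{k+1}\le(1+2V_k^{-8}y_k)^{V_k}-1\le4V_k^{-7}y_k\le V_k^{-6}y_k.$$

Since $y_0\le(1+z^{-8})^z-1\le z^{-6}$, induction gives $y_k\le z^{-6(1+\Sigma_k)}$. Finally, $\Pr\{X\ge1\}\le y_k$ and $1+\Sigma_k\ge N_k$. This proves (15). The mean power in round $k$ is at most $V_k\cdot V_k^{-6}\le z^{-5}$. ∎

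The base policy uses shifted tilings, as in [17].

**Lemma 4.** Let $A<A^*(P)$. There are integers $L_1,T_0$, constants $\theta_0>0$ and $P'<P$, and a causal frequency-flat policy with bounded powers and the following properties.

1. Its average power is at most $P'$, and it is silent in every $T_0$-th slot. These slots are called *reserved*.
2. Its service is at least $\hat s_i[t]\ge0$, where $\hat s_i[t]=0$ in reserved slots. The queues $\hat q_i$ driven by $\hat s_i$ satisfy $\Pr\{\hat q_i[t]>x\}\le Ce^{-\theta_0x}$ for all $i,t,x$.
3. The processes $\hat q_i$ within a residue class modulo $L_1$ are independent. They do not depend on the gains in reserved slots.

*Proof:* Choose $P'<P$ and $\delta>0$ with $A^*(P')>A+4\delta$. For each $L$, take an allocation on a cube of side $L$ with mean power at most $P'$ and mean service at least $A+4\delta$ per link. Cap its powers at $M=P'/\delta$. Link $i$ loses at most $(\ln(P_i/M))^+\le P_i/M$ in service, so the mean loss per link is at most $\delta$.

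Choose an integer $w$, independent of $L$, such that

$$J_i=M\sum_{|j-i|>w}\ell(i-j)g_{ij}$$

has mean at most $\delta$. Put $L_1=L+w$, and place copies of the cube with period $L_1$ in each coordinate. Each copy runs the capped allocation with fresh randomization, and the remaining links are silent.

Interference from other copies is at most $J_i$, so it reduces the service of link $i$ by at most $\ln(1+J_i)\le J_i$. Define $\hat s_i$ as the positive part of the service in the isolated cube minus $J_i$. Put $\hat s_i=0$ for silent links.

Cycle through all $L_1^d$ shifts of this pattern and then reserve one slot, so that $T_0=L_1^d+1$. In one period, each link occupies each position of the cube once. Its mean energy is at most $L^dP'\le T_0P'$. Its total $\hat s_i$ has mean at least $L^d(A+2\delta)$, which exceeds $AT_0$ for large $L$.

Hence, for small $\theta_0>0$, we have $\mathbb E\exp(\theta_0\sum(A-\hat s_i))<1$, where the sum is over one period. Now

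$$\hat q_i[t]=\max_{0\le j\le t}\ \sum_{t-j\le t'<t}(A-\hat s_i[t']),$$

so Chernoff's bound, summed over $j$, gives the exponential tail.

Finally, congruent links never share a cube, and $\hat s_i[t]$ uses only the randomization and the receiver gains of the cube containing $i$. This gives the independence. ∎

**Theorem 2.** Let $A<A^*(P)$. There are $c,q_0$ such that, for every $K\in\{1,2,\dots,\infty\}$, one causal policy with $P_{\rm avg}\le P$ satisfies

$$\sup_{i,t}\Pr\{q_i[t]>q\}\le\exp\big(-cq^2\min\{K,e^{cq}\}\big)\quad\text{for all }q\ge q_0.\tag{16}$$

*Proof:* *The policy.* Run the base policy in all unreserved slots, so that $q_i[t]\le\hat q_i[t]$. Divide the reserved slots cyclically into three classes.

For each $n\ge n_0$, define a *layer* that uses class $n\bmod3$ and cuts time into blocks of $D=2^n$ slots. At the start of each block, the layer marks the links with $\hat q_i>AD$. It then computes the rescue procedure within the block, with $a=\kappa_1D$ and $r=\kappa_2D$.

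We choose $\kappa_1$, then $H\ge72/\mu$, then $\kappa_2$, with $\kappa_1,\kappa_2$ negative powers of two, so that

$$16\kappa_1d\ln2<\theta_0A,\qquad\frac H8\kappa_1d\ln2\ge8A,\qquad(2L_1)^dH\kappa_2<\frac1{3T_0}.$$

For large $n_0$, independent of $K$, Lemma 3 applies and the procedure fits in a block. The service (14) is at least $8AD$.

A link *requests* its transmissions in a block of layer $n$ if its true queue exceeds $A2^n$ at the start of that block. A request of link $i$ with radius $R$ is *denied* if, in the same slot, some link $j$ makes a request in a higher layer with radius $R'$ and $|i-j|<\max\{R,R'\}$. The case $j=i$ is included. All other requests are carried out, and they form a separated family.

Write $z_n=2^{\kappa_1d2^n}$. By Lemma 3, the added mean power is at most $\sum_{n\ge n_0}z_n^{-5}$. This is below $P-P'$ for large $n_0$.

*The tail.* Put $e_n=z_n^{-\Sigma_r}$ with $r=\kappa_22^n$. Passing from $n$ to $n+1$ squares $z_n$ and at least doubles $\Sigma_r$, so $e_{n+1}\le e_n^4$. Also, $e_n\le1/z_n$, and every $V_k$ used in layer $n$ is at most $1/e_n$. We prove by induction on $t$ that

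$$\Pr\{q_i[t]>A2^{n+2}\}\le e_n^5\quad\text{for all }i\text{ and all }n\ge n_0.\tag{17}$$

Fix $i,n$ and put $D=2^n$. The claim is trivial for $t\le4D$. Otherwise, let $t_0$ be the start of the last complete block of layer $n$ before $t$, so that $D\le t-t_0<2D$.

If $q_i[t]>4AD$, then $q_i[t_0]>2AD$. So link $i$ is marked and requests its transmissions. At least one of the following events must then occur:

- (a) $q_i[t_0]>8AD$;
- (b) link $i$ is still pending at the end of the procedure;
- (c) one of its requests in this block of layer $n$ is denied.

Indeed, if none occurs, the link receives at least $8AD$ in the block, and (3) gives $q_i[t]\le2AD$.

Event (a) has probability at most $e_{n+1}^5$ by induction. Event (b) has probability at most $e_n^6$ by Lemma 3.

For (c), only layers $n'\ge n+3$ can deny a request. In a fixed slot, the radii $R,R'$ of layers $n,n'$ are deterministic. Write $V=R^d$ and $V'=(R')^d$.

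A request of link $j$ in layer $n'$ requires that $j$ is pending, which has probability at most $(V')^{-6}$. It also requires $q_j>A2^{n'}$ at a fixed time before $t$, which has probability at most $e_{n'-2}^5$ by induction. Taking the geometric mean with weights $1/6$ and $5/6$, the request has probability at most $e_{n'-2}^4/V'$.

At most $2^dVV'$ links are close enough to cause a denial. Summing over slots, layers and links gives

$$\Pr\{\text{(c)}\}\le2^dD\,e_n^{-1}\sum_{n'\ge n+3}e_{n'-2}^4\le2^{d+1}D\,e_n^{15}\le e_n^6$$

for large $n_0$. The three probabilities sum to at most $3e_n^6\le e_n^5$, which proves (17).

Finally, choose $n$ with $4A2^n\le q<8A2^n$. Since $\Sigma_r\ge\frac r2\min\{K,2^{r/2}\}$, (17) implies (16). ∎

Solving (9) and (16) for $q$ gives the latency needed for a prescribed reliability.

**Corollary 1.** Let $A<A^*(P)$. As $\epsilon\to0$, the least threshold at which $\varepsilon(q)\le\epsilon$ is achievable with $P_{\rm avg}\le P$ is, uniformly in $K$,

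$$\Theta\left(\sqrt{\frac{\ln(1/\epsilon)}K}+\ln\ln(1/\epsilon)\right).$$

### C. The Gaussian Exponent for Strong Direct Links

Now fix $K<\infty$ and multiply all direct gains by $\rho\ge1$, which corresponds to shortening the links. The symbols $F$ and $G_i[t]$ continue to refer to $\rho=1$. Let $\varepsilon_\rho^*(q)$ be the infimum of $\varepsilon(q)$ over causal policies with $P_{\rm avg}\le P$. Here the policy may depend on $q$.

**Theorem 3.** Suppose that $\ln F(x)/\ln x\to m\in(0,\infty)$ as $x\to0$. For all $A,P>0$ and $K<\infty$,

$$\lim_{\rho\to\infty}\liminf_{q\to\infty}\frac{\ln(1/\varepsilon_\rho^*(q))}{q^2\ln\rho}
=\lim_{\rho\to\infty}\limsup_{q\to\infty}\frac{\ln(1/\varepsilon_\rho^*(q))}{q^2\ln\rho}
=\frac{mK}{2A^2}.\tag{18}$$

*Proof:* Fix $\zeta<1/26$ with $1/\zeta$ a positive integer. We take $\rho$ large and then $q$ large, and let $\zeta\to0$ at the end. Constants may depend on $\zeta$ and $K$, but not on $\rho$ or $q$.

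*Step 1: Converse.* Put $D=\lfloor q/((1-\zeta)A)\rfloor+1$ and $N=\lceil(1+\zeta)KD\rceil$. Take $h$ from Lemma 1 with $\delta=\min\{1,\zeta^2A/4\}$. Let $S_0$ be $N$ consecutive sites on a line. They lie in a tree of size at most $4KD$.

In slot $j$ of a window of $D$ slots, obtain $S_{j+1}$ from $S_j$ by removing exactly $K$ links. Among them, include the link of $S_j$ with the largest rate on each subchannel. By causality, $S_j$ is determined before the gains of slot $j$ are drawn. So the probability that all of $S_j$ is weak in slot $j$, for every $j<D$, is at least

$$\big(F(h/\rho)/2\big)^{\sum_{j<D}(N-Kj)}=\big(F(h/\rho)/2\big)^{(1/2+\zeta)KD^2+O(D)}.$$

On this event, $S_D$ has at least $\zeta KD$ links, and by Lemma 1 they receive at most $4\delta KD^2$ in total. One of them receives at most $\zeta AD$, so its queue exceeds $q$. Hence $N\varepsilon(q)$ is at least the displayed probability. Since $F(h/\rho)=\rho^{-m+o(1)}$, this proves the upper bound in (18).

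*Step 2: The policy.* Now let $D$ be the largest multiple of $\zeta^{-2}$ with $AD\le q$. Put

$$W_0=\frac{2KD^2}\zeta,\qquad\lambda=\frac{\zeta^3}{4K},\qquad B=\frac{4K}{\lambda\zeta^2},\qquad R^d=e^{(2AK^2+1)D}.$$

A link is *good* in a slot if $\rho G_i[t]\ge e^{AB}$, and *bad* otherwise. By Lemma 2, links are bad independently over $(i,t)$, with a probability $p\le\rho^{-m+o(1)}$. A link is *eligible* if $\rho G_i[t]\ge e^{-D}$.

In a separated family, a good link that uses radius one on the whole band receives at least $AB$. An eligible link that uses radius $R$ on one subchannel receives at least $2AKD$. We call the latter transmission a *flush*.

Split the slots of each link into *runs*, ending a run after each slot that leaves the queue empty. A link is *old* in a slot if at least $\zeta D$ slots of its current run precede that slot. There are three kinds of slots.

- **Common slots**, $t\equiv0\pmod{1/\zeta}$. Every link transmits with radius one.
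- **Reserved slots**, $t\equiv1\pmod{1/\zeta}$. Cut time into frames of $\zeta D$ slots. Mark a link if it is ineligible in at least $\zeta^2D$ slots of a frame. Run the rescue procedure, with $L_1=1$, in the reserved slots of the next frame.
- **Free slots**, all others. Form *components* of old links by joining links at distance less than $R$. A component is *shared* if it is infinite or has at least $\lambda D$ good members, and then all its members transmit with radius one. In any other component, flush the $K$ eligible members with the longest queues, one per subchannel, or all eligible members if there are fewer. All remaining links are silent.

The transmissions are separated in every slot.

A link is marked with probability at most $2^D(Ce^{-\mu D})^{\zeta^2D}\le e^{-cD^2}$. We can therefore apply Lemma 3 with $\ln z=\Theta(D^2)$, a constant $H$ for which (14) is at least $AW_0$, and $r=\Theta(D)$. A given link is left pending by a given procedure with probability at most $e^{-cD^3}$.

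*Step 3: Runs and power.* Consider a run, or an initial part of one, of length $w\ge\zeta D$. At most $Aw$ nats leave the queue during it, and a transmission that does not end the run uses all its service. Therefore:

- (i) the link is good and transmits with radius one in at most $w/B+1$ of these slots;
- (ii) it is flushed at most $w/(2KD)+1\le2w/(\zeta D)$ times;
- (iii) it is bad in at least $(\zeta w-1)-(w/B+1)\ge\zeta w/2$ common slots.

By (iii), a link is old in a given slot with probability at most $\sum_{w\ge\zeta D}(2p^{\zeta/2})^w$. This is at most $R^{-2d}$ for large $\rho$. The mean power in any slot is thus at most $P/2+R^{-d}+z^{-5}\le P$.

*Step 4: A violation requires many bad slots.* Fix a link $o$ and a time $t$, and discard all slots from $t$ on. Call a run *long* if it has more than $\zeta D$ slots. Two long runs are *adjacent* if they share a slot and their links are at distance less than $R$.

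Suppose that $q_o[t]>AD$. Suppose also that no rescue procedure in a frame within the last $D$ slots leaves $o$ pending. Then

$$q_o[t-j]>A(D-j),\qquad0\le j\le D,\tag{19}$$

so these $D$ slots belong to one long run of $o$. Let $U$ be the set of (link, slot) pairs in the long runs connected to it by adjacency. In any free slot, a component that meets $U$ lies in $U$. We claim that $U$ contains at least

$$Q=(1/2-13\zeta)KD^2$$

bad pairs. If $|U|>W_0$, this follows from (iii). So assume $|U|\le W_0$. Then $U$ has at most $W_0/(\zeta D)=O(D)$ runs.

First we count good pairs. By (i), at most $W_0/B+O(D)\le\lambda\zeta D^2$ good pairs of $U$ transmit with radius one. In particular, $o$ lies in a shared component in at most $\zeta D$ slots of its run.

An unshared component has fewer than $\lambda D$ good members, and it has a flush if it has any good member. By (ii), such components contain at most $2\lambda W_0/\zeta=\zeta D^2$ good pairs of $U$. Altogether, $U$ has at most $2\zeta D^2$ good old pairs in free slots.

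Next we count old pairs. Link $o$ cannot be cleared within the last $D$ slots, since a service of $AW_0$ would end its run. It is therefore unmarked in every complete frame in this period, except possibly the last. So it is ineligible in at most $3\zeta D$ of these slots.

Also exclude the $2\zeta D$ slots that are not free, the first $\zeta D$ slots, and the slots in which the component of $o$ is shared. For all but $7\zeta D$ values of $j\in\{1,\dots,D\}$, link $o$ is then an eligible member of an unshared component in slot $t-j$.

In such a slot there are two possibilities. Either $o$ is flushed and loses at least $2AKD$ nats, or $K$ other links are flushed and, by (19), each loses at least $A(D-j)$.

Give a flush that removes $Ax$ nats the weight $(x-\zeta D)^+$. In both cases, the flushes of $U$ in that slot have total weight at least $K(D-j-\zeta D)$. On the other hand, the weights in a long run of length $w$ sum to at most $w-\zeta D$, which is its number of old slots. The number $M$ of old pairs in $U$ therefore satisfies

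$$M\ge K\Big(\frac{D(D-1)}2-8\zeta D^2\Big)\ge\Big(\frac12-9\zeta\Big)KD^2.$$

At least $(1-2\zeta)M-O(D)$ of these pairs lie in free slots, and at most $2\zeta D^2$ of those are good. This proves the claim.

*Step 5: Union bound.* If $U$ is infinite, replace it by a finite connected union of its runs that contains the run of $o$ and has more than $W_0$ pairs. By Step 4 and (iii), $U$ now has a finite size $W$ and at least

$$\max\{\zeta W/2,\,Q\}\ge\zeta^2W/2+(1-\zeta)Q$$

bad pairs.

The set $U$ has a spanning tree whose edges are unit time steps and at most $W/(\zeta D)$ spatial jumps of length less than $R$. A depth-first traversal from $(o,t-1)$ has fewer than $2W$ steps, each of which is forward in time, backward in time, a new jump, or a return. So there are at most

$$16^W(2R+1)^{dW/(\zeta D)}\le e^{CW}$$

possible sets of size $W$. Each has at most $2^W$ choices for its bad pairs. Hence

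$$\Pr\{q_o[t]>q\}\le\zeta^{-1}e^{-cD^3}+p^{(1-\zeta)Q}\sum_{W\ge1}\big(2e^Cp^{\zeta^2/2}\big)^W.$$

The sum is at most one for large $\rho$. Since $p\le\rho^{-m+o(1)}$ and $D\sim q/A$, letting $\zeta\to0$ proves the lower bound in (18). ∎

## IV. Application to Nakagami-$m$ Fading

Nakagami-$m$ gains satisfy (A2) and (A3), and have $F(x)\sim cx^m$. For every $m\ge1/2$ and $A<A^*(P)$, the optimal tail in the network is therefore $\exp(-\Theta(q^2))$ for fixed $K$ and $\exp(-e^{\Theta(q)})$ for $K=\infty$. Diversity changes the scenario of an isolated link [1]. In the network it changes only the constants, as Theorem 3 makes explicit.

The lower bounds require many mutually interfering links. For $m>1$, a network of $N$ links can keep all queues at most $AN$, at finite average power, by round robin with channel inversion. However, (10) uses only a box of fewer than $4KD$ links. So the Gaussian lower bound also holds in a finite cube of $N$ links, for thresholds up to a constant multiple of $AN/K$. Theorem 2 holds in every finite subnetwork with the same constants, since the controller can simulate the missing links.

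The upper bounds require unbounded peak power, as the fast tails of [1] do. If the power in each slot is at most $\hat P$, then $s_i[t]\le g_{ii}[t]\hat P$. This gives $\varepsilon(q)\ge F(A/(2\hat P))^{2q/A+1}$, so the tail is at best exponential.

## V. Conclusion

We determined the best queue length tail under an average power constraint in infinite fading lattice networks with constant arrivals and interference treated as noise. Below the throughput limit, it is Gaussian with finitely many subchannels and doubly exponential with divisible bandwidth. We also found the leading Gaussian constant for causal policies with strong direct links.

The results are asymptotic, and the policies use centralized channel and queue information. It remains open to find the exact constants at a general link gain, to attain these laws with distributed policies, and to decide whether joint decoding or interference alignment can restore the single-link scenarios.
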